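# A Wave Packet Can Escape from a Saddle Point in Constant Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Leng and Li escape from saddle points by releasing a Gaussian wave packet and measuring its position. At a quadratic saddle in $\mathbb R^n$ the packet spreads exactly like an ensemble of classical particles, and it needs time $\Theta(\log n)$ to reveal the direction of negative curvature. We ask whether a packet can ever be faster than the classical ensemble, and show that it can. We construct a perturbation of a quadratic saddle, with arbitrarily small derivatives of orders $2,\dots,k$ on all of $\mathbb R^n$, from which the packet escapes in time independent of $n$. Newtonian dynamics and gradient flow on the same function need time $\Omega(\log n)$. The displacement $\Omega(\sqrt n)$ that the packet reaches in constant time is optimal. It follows that dimension-free smoothness does not imply a dimension-free classical limit, even for a single coordinate. The main idea is that a potential with bounded derivatives can compute the parity of arbitrarily many oscillators, and interference turns this into unbounded fan-out.

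## 1 Introduction

Perturbed gradient methods leave a saddle point by adding isotropic noise and waiting for the unstable component to grow [4]. That component starts with a $1/\sqrt n$ share of the norm and grows exponentially, so the wait is of order $\log n$.

Zhang, Leng and Li [1] replace the noise by a quantum evolution. They solve
$$
i\partial_t\Phi=\Big[-\tfrac12\Delta+f\Big]\Phi,\qquad \Phi(0)=\gamma^{\otimes n},\quad \gamma(z)=(2\pi)^{-1/4}e^{-z^2/4},\tag{1}
$$
and measure the position. Their scaled equation, with packet width $r_0$, is equivalent to (1) by a dilation. Their analysis rests on the quadratic case. Write $x=(y,u,z)$, where $y$ is one unstable coordinate, $u$ consists of a few flat coordinates, and $z$ consists of the stable ones. Our model saddle is
$$
Q(x)=-\tfrac12y^2+\tfrac18|z|^2 .\tag{2}
$$
For $f=Q$, the variance of $y$ is $\cosh^2t+\frac14\sinh^2t$ [1, Lemma 1]. The measured vector points along negative curvature once $|y|$ is of order $\sqrt n$, which takes time $\frac12\log n\pm O(1)$.

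This behavior is classical. Define the *Newtonian ensemble* by $\ddot x=-\nabla f(x)$, with independent $x(0)\sim\mathcal N(0,I)$ and $\dot x(0)\sim\mathcal N(0,I/4)$. For every quadratic $f$, it has the same position distribution as the packet. For every $f$ with bounded Hessian, its spread in any one direction is at most $e^{O(t)}$, whatever the dimension. This suggests a question:

> *Does a bounded Hessian impose the same speed limit on the wave packet, or can the packet leave a saddle faster than classical particles?*

### 1.1 Contributions

We show that the packet can skip the entire logarithmic wait.

**Theorem 1 (Main result, informal).** *For every small $\eta>0$ and all large $n$, there is a function $f$, equal to $Q$ near the origin, such that $f-Q$ is $\eta$-smooth and $\eta$-Hessian Lipschitz and the following holds. The wave packet finds the negative curvature direction in time $O(\log(1/\eta))$, whereas the Newtonian ensemble needs time $\Omega(\log n)$.*

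| Dynamics | Potential | Time until $\lvert y\rvert\ge\sqrt n$ |
|---|---|---|
| Wave packet [1] | $Q$ | $\frac12\log n\pm O(1)$ |
| Newtonian ensemble, gradient flow | $f$ | at least $\frac{\log n}{2+2\eta}-O(1)$ |
| Wave packet (**this work**) | $f$ | $O(\log(1/\eta))$ |

*Table 1: Escape times, with constant success probability.*

The construction starts from an elementary fact. If $G$ has bounded derivatives and $|G|\le1$, then the derivatives of $P(z)=\prod_{i\le B}G(z_i)$ are bounded independently of $B$. Take $G=1$ near the origin and $G=-1$ far away. If no particle lies in the gap between these regions, then $P$ is the parity of the distant particles, and it exerts no force.

A weak grating puts each oscillator into a superposition of staying and flying away, with the gap almost empty. On such states $e^{-i\pi P/2}\approx-iP$. One bounded potential therefore flips a relative phase in all $B$ oscillators at once. When the flying components return, the phase appears in interference fringes, and the fringes of all oscillators push $y$ together.

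This gives an amplifier, which reads the sign of a small $y$ and answers with a much larger push. We chain $O(\log\log n)$ amplifiers whose delays have a bounded sum. The flat coordinates serve as clocks, so $f$ does not depend on time.

The result has two further features:

- *Optimality:* on no potential with bounded Hessian does the packet travel farther than $O(\sqrt n)$ from a stationary point in constant time (Proposition 2).
- *Persistence as $\hbar\to0$:* for the scaled equation of [1], where $\hbar=r_0^2$, the packet splits macroscopically by time $10$ in dimension $\mathrm{poly}(1/\hbar)$ (Corollary 2). In fixed dimension this takes the Ehrenfest time $\Theta(\log(1/\hbar))$.

Theorem 1 concerns evolution time on a specially built potential. It is not a query speedup for arbitrary functions, and it does not apply to the very narrow packets, $r_0\le n^{-3}$, used in the algorithm of [1]. We have not optimized constants.

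### 1.2 Related Work

The algorithm of [1] was refined by Childs et al. [2], and the resulting $\log n$ dependence is matched by a gradient method of Zhang and Li [3]. Both quantum analyses compare the packet with its evolution in a quadratic potential. Simchowitz, El Alaoui and Recht [5] proved that finding an extreme eigenvector takes $\Omega(\log n)$ classical matrix-vector queries. Other advantages of Schrödinger dynamics in optimization use tunneling between wells [6] or time-dependent Hamiltonians [7, 8].

In fixed dimension, quantum and classical evolutions agree up to a logarithmic time [9]. Cotler and Hernández [10] study quantum Lyapunov exponents through optimal transport. Estimates uniform in the number of particles are known for mean-field pair interactions [11] and anharmonic lattices [12]. Corollary 2 shows that bounds on operator norms of derivatives cannot replace such structural assumptions.

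Bosonic lattices can transmit information at accelerating speed [13], but those models are not potentials with bounded Hessian. Logarithmic bounds on scrambling time [14] assume few-body interactions, which our potential does not have. We know of no earlier example in which a packet outruns the classical rate under dimension-free derivative bounds.

Several ingredients are borrowed. The equivalence of parity and fan-out is due to Moore [15]. Splitting and probing a matter wave with pulsed gratings is standard in atom interferometry [16]. Moving particles have long been used as clocks [17]. Our error estimates use projections in the manner of Pickl [18].

### 1.3 Open Questions

- Can constant-time escape occur with two-body interactions, assuming only an operator norm bound on the Hessian?
- What is the smallest dimension in Corollary 2? It lies between $\Omega(r_0^{-2})$ and $r_0^{-O(1)}$.
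- Can an auxiliary potential shorten the escape when the unstable direction is unknown?

### 1.4 Organization

Section 2 states the main theorem, proves the classical and quantum speed limits, and derives the corollaries. Section 3 constructs the potential, and Section 4 analyzes the evolution. Appendix A contains the auxiliary lemmas.

## 2 Classical and Quantum Escape Times

Write $\|\nabla^rV\|=\sup_x\sup_{|v|=1}|\partial_v^rV(x)|$. For $r=2$ and $r=3$, these are the smoothness and Hessian Lipschitz constants of $V$.

**Theorem 2.** *For every integer $k\ge3$ there are $C,\eta_0>0$ with the following property. If $0<\eta\le\eta_0$ and $n\ge\eta^{-C}$, there is a smooth $f\colon\mathbb R^n\to\mathbb R$, with $\dim u=O(\log\log n)$ in (2), such that:*

*(a) $f=Q$ near the origin, $\|\nabla(f-Q)\|\le\sqrt n$, and $\|\nabla^r(f-Q)\|\le\eta$ for $2\le r\le k$;*

*(b) $f$ is invariant under a map that negates $y$, fixes $u$, and permutes the coordinates of $z$;*

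*(c) at each time $t\in[10,n]$, a position measurement of the solution of (1) satisfies*
$$
\Pr\big[y\ge\eta^Ce^t\sqrt n\big]\ge0.49,\qquad \Pr\big[y\le-\eta^Ce^t\sqrt n\big]\ge0.49 .
$$

**Remark 1.** Adding $n^{-2}(1-e^{-|u|^2})$ to $f$ makes the saddle nondegenerate and changes the state by at most $1/n$ for $t\le n$.

The next two propositions use standard arguments. The first shows that (a) and (b) exclude (c) classically.

**Proposition 1.** *If $f$ satisfies (a) and (b), the Newtonian ensemble obeys*
$$
\Pr[|y(t)|\ge R]\le2\exp\big(-\tfrac12R^2e^{-2(1+\eta)t}\big).
$$
*So does gradient flow started from $\mathcal N(0,I)$.*

*Proof.* Both vector fields are $(1+\eta)$-Lipschitz. Hence $y(t)$ is an $e^{(1+\eta)t}$-Lipschitz function of a standard Gaussian vector. Its mean is zero by (b). Apply Lemma 9. ∎

**Proposition 2.** *If $f$ is $\ell$-smooth with $\ell\ge1$ and $\nabla f(0)=0$, then $\||x|\Phi(t)\|\le2\sqrt n\,e^{\sqrt\ell t}$.*

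*Proof.* Let $X=\||x|\Phi\|$ and $Y=\|\nabla\Phi\|$, so that $X(0)=\sqrt n$ and $Y(0)=\sqrt n/2$. Lemma 8(i) gives $X'\le Y$ and $Y'\le\||\nabla f|\Phi\|\le\ell X$. Hence $\sqrt\ell X+Y$ grows at exponential rate at most $\sqrt\ell$. To justify the differentiation, mollify $f$ first and pass to the limit by Fatou's lemma. ∎

The following corollary is the formal version of Theorem 1.

**Corollary 1.** *Let $f$ be the function constructed for Theorem 2, and let $E$ be the event that the position $\xi$ satisfies $\xi^T\nabla^2f(0)\xi\le-|\xi|^2/2$. For the wave packet, $\Pr[E]\ge0.97$ at time $2C\log(1/\eta)$. For the Newtonian ensemble, at every time $t$,*
$$
\Pr[E]\le2\exp\big(-\tfrac1{16}ne^{-2(1+\eta)t}\big)+e^{-\Omega(n)}.
$$

*Proof.* By (a), the forces on $(u,z)$ differ from those of $Q$ by at most $\sqrt n$. The Heisenberg equations then give $\||(u,z)|\Phi(t)\|=O(t^2\sqrt n)$. At the stated time, (c) gives $|y|\ge\eta^{-C}\sqrt n$ with probability at least $0.98$. Markov's inequality proves the first claim, if $\eta_0$ is small.

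In the construction below, at least $n/2$ coordinates of $z$ are *idle*: they feel only $Q$ while $|x|^2\ge n/4$. Under $Q$ they follow $w(t)=w_1\cos(t/2)+w_2\sin(t/2)$, where $w_1,w_2$ are independent standard Gaussian vectors. With probability $1-e^{-\Omega(n)}$, we have $|w(t)|^2>n/4$ for all $t$. In that case $E$ forces $y^2\ge n/8$, and Proposition 1 applies. ∎

**Corollary 2.** *For every $k\ge3$ there is $C'$ such that, for small $r_0$ and $n\ge r_0^{-C'}$, some $F$ satisfies $\|\nabla^r(F-Q)\|\le r_0$ for $2\le r\le k$ and has the following property. Under*
$$
i\partial_t\Phi=\Big[-\tfrac{r_0^2}2\Delta+\tfrac1{r_0^2}F\Big]\Phi,
$$
*the Gaussian packet of width $r_0$ has $\Pr[y\ge1]\ge0.49$ and $\Pr[y\le-1]\ge0.49$ at time $10$. The corresponding Newtonian ensemble has $\mathbb E\,y^2=O(r_0^2)$ at that time.*

*Proof.* Take $\eta=r_0^{k-1}$ and $F(x)=r_0^2f(x/r_0)$. The dilation $x\mapsto x/r_0$ reduces the claims to Theorem 2 and Proposition 1. ∎

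By Proposition 2, such a splitting requires $n=\Omega(r_0^{-2})$.

## 3 A Smooth Potential That Computes Parities

### 3.1 Construction

Let $\kappa>0$ be a small constant depending on $k$, and put $B_*=\eta^{-2/\kappa}$. Define block sizes by
$$
B_1=\lfloor n^{1-\kappa}\rfloor,\qquad B_{j+1}=\lfloor B_j^{4/5}\rfloor .
$$
We take $C$ large enough that $B_1\ge B_*$, and let $J$ be the last index with $B_J\ge B_*$. Then $J=O(\log\log n)$ and $B_J\le2B_*^{5/4}$.

The potential has $J$ stages. Within one stage we omit the index $j$. The parameters are
$$
\varepsilon=B^{-1/3},\qquad\mu=B^{-1/100},\qquad\delta=B^{-\kappa},\qquad K=\delta^{-3},\qquad\tau=K^{-3}.
$$
Stage $j$ owns $2L_j$ disjoint blocks of $B_j$ coordinates of $z$, where $L_1=10^{12}$ and $L_j=\lfloor n\delta_j/B_j\rfloor$ for $j\ge2$. Half of its blocks $b$ have sign $\sigma_b=+1$, and half have $\sigma_b=-1$. Each coordinate $i$ inherits the sign $\sigma_i$ of its block. Put
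$$
N=LB,\qquad I=\varepsilon\mu\sqrt N .
$$
The number $I$ will be the size of the impulse that the stage gives to $y$.

**Convention.** We write $X\lesssim Y$ if $X\le c\,\delta^{-c}Y$, where $c$ depends only on $k$. Finitely many such constants occur. We choose $\kappa$, and then $\eta_0$, so small that each factor $c\,\delta^{-c}$ is at most $B^{1/1000}$. Terms $o(1)$ tend to zero as $B_*\to\infty$.

We have $\sum_j\delta_j\le2\delta_J\le2\eta^2$, $N_j=O(n\delta_j)$, and $n\lesssim N\le n$. In particular, at least $n/2$ coordinates of $z$ belong to no stage. These are the idle coordinates.

For $j\ge2$ we have $B^{5/4}\le B_{j-1}\le\min(n,2B^{5/4})$. Up to factors hidden by $\lesssim$, the numbers $\sqrt L$, $I_{j-1}$ and $I$ equal $\sqrt n$ times $B^{-1/2}$, $B^{-103/240}$ and $B^{-103/300}$, respectively. Therefore
$$
L^{-1/2}\lesssim B^{-1/8},\qquad \sqrt L\lesssim B^{-1/15}I_{j-1},\qquad I_{j-1}\lesssim B^{-1/15}I\qquad(j\ge2).\tag{3}
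$$

**Pulses.** Fix a smooth $\theta\ge0$, supported in $[-\frac12,\frac12]$, with integral $1$. The pulse with center $t_0$ and width $\omega$ is $\omega^{-1}\theta((t-t_0)/\omega)$. Its *window* is $[t_0-\omega,t_0+\omega]$. Set $T_1=8$ and $T_j=T_{j-1}+5\delta_j$. Stage $j$ has three pulses:

- the *kick* $a_1$, with center $T_j-2\pi-\pi/K^2$ and width $\tau$;
- the *gate* $a_2$, with center $T_j-2\delta$ and width $\delta$;
- the *readout* $a_3$, with center $T_j$ and width $\tau$.

All windows are disjoint. The kick windows lie in $[1,3]$ and the others in $[7,9]$.

**Clocks.** Each pulse $a_\alpha$ of each stage has its own flat coordinate $u_\alpha$. A constant force $\delta\sqrt N$ will drive it along $\bar u(t)=\delta\sqrt N\,t^2/2$. Define $\hat a_\alpha$ by $\hat a_\alpha(\bar u(t))=a_\alpha(t)$ for $t\ge0$, and let it vanish on negative arguments.

**The potential.** Fix three smooth functions:

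- $G\colon\mathbb R\to[-1,1]$, equal to $1$ on $[-\frac14,\frac14]$ and to $-1$ outside $[-\frac12,\frac12]$;
- $S\colon\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$;
- $\zeta\colon\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac14,\infty)$.

For a block $b$, let $P_b=\prod_{i\in b}G(\delta^2z_i)$. Let $S_b=\frac12$ in stage $1$, and $S_b=S(\sigma_b\delta y/\sqrt L)$ in later stages. With sums over the coordinates or blocks of the stage, define
$$
\begin{aligned}
V_1&=\varepsilon\,\hat a_1(u_1)\sum_i\cos Kz_i,\\
V_2&=\frac\pi2\,\hat a_2(u_2)\sum_bS_bP_b,\\
V_3&=-\mu\,\hat a_3(u_3)\sin\frac y{\sqrt N}\sum_i\sigma_i\cos Kz_i .
\end{aligned}
$$
Finally, let $\Lambda(u)=\sum_{j,\alpha}\delta_j\sqrt{N_j}\,u_{j,\alpha}$ and
$$
f=Q-\big(1-\zeta(|x|^2/n)\big)\Lambda+\sum_{j,\alpha}V_{j,\alpha}.\tag{4}
$$

### 3.2 Smoothness and Symmetry

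*Proof of Theorem 2(a) and (b).* For (b), negate $y$ and exchange the positive and negative blocks in each stage. Every added term in (4) vanishes near the origin, so it remains to bound derivatives.

For a pulse of width $\omega$, the $r$th derivative of $\hat a_\alpha$ is $O(\omega^{-1}(\omega\delta\sqrt N)^{-r})$. We apply Lemma 7 to each $V_\alpha$, treating the two signs separately.

- For $V_1$ and $V_3$, take $M=N$, $A\lesssim\mu$ and $\lambda\lesssim1$.
- For $V_2$, Lemma 6 gives $\|\nabla^rP_b\|=O(\delta^{2r})$. Also $(\delta^2\sqrt N)^{-1}\le\delta/\sqrt L$. So we can take $M=L$, $A=O(1/\delta)$ and $\lambda=O(\delta)$.

In all cases $\|\nabla V_\alpha\|=O(\delta\sqrt n)$, and $\|\nabla^rV_\alpha\|=O(\delta)$ for $2\le r\le k$.

Since $|\nabla\Lambda|\le\delta_J\sqrt n$, the $r$th derivative of $(1-\zeta(|x|^2/n))\Lambda$ is $O(\delta_Jn^{1-r/2})$ for $r\ge1$. Summing over the stages and using $\sum_j\delta_j\le2\eta^2$ proves (a). ∎

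We will also use the direct bounds
$$
|V_\alpha|\le n,\qquad|\partial_{u_\alpha}V_\alpha|\lesssim\mu\sqrt N,\qquad|\hat a_\alpha'|\lesssim N^{-1/2},\qquad|\partial_yV_2|=O(\sqrt L).\tag{5}
$$

## 4 Escape by Interference

We first show that each $V_\alpha$ effectively acts only in its window. We then study one oscillator, one stage, and the whole chain.

### 4.1 Accuracy of the Clocks

The *windowed evolution* is the Schrödinger evolution with potential $Q-\Lambda$, to which each $V_{j,\alpha}$ is added only during its window.

In this evolution, each clock enters its window in a Gaussian state, uncorrelated with the other coordinates. Its position and momentum deviate from $\bar u$ and $\bar u'$ by $O(1)$. We call such a clock *fresh*. By (5) and Lemma 8(i), any normalized solution $\Psi$ in which clock $\alpha$ enters fresh satisfies, throughout that window,
$$
\|(u_\alpha-\bar u)\Psi\|+\|(p_{u_\alpha}-\bar u')\Psi\|\lesssim\mu\sqrt N,\qquad
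\|(\hat a_\alpha(u_\alpha)-a_\alpha(t))\Psi\|\lesssim\mu .\tag{6}
$$

**Lemma 1.** *For $t\le n$, the solution of (1) is within $o(1)$ in norm of the windowed evolution of $\gamma^{\otimes n}$.*

*Proof.* First remove $\zeta$ from (4). Without it, the idle coordinates stay in their ground state $\gamma$. The term $\zeta\Lambda$ is bounded by $n$ and supported where their squared norm is at most $n/4$. That region has probability $e^{-\Omega(n)}$, so Duhamel's formula bounds the error by $n^2e^{-\Omega(n)}$.

Next restrict the terms $V_\alpha$ to their windows, one at a time. While $V_\alpha$ is switched off, its clock is decoupled from everything else. At times $t$ outside the window, the distance from $\bar u(t)$ to the support of $\hat a_\alpha$ is at least
$$
\tfrac14\delta\tau\sqrt N(1+t).\tag{7}
$$
Let $\Psi$ be the solution with $V_\alpha$ restricted, and let $M=\lceil\mu N\rceil\ge\sqrt n$. Before the window, Gaussian tails give $\|V_\alpha\Psi\|\le ne^{-\Omega(M)}$. During the window, the two Hamiltonians agree.

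At the end $t_e$ of the window, put $q=u_\alpha-\bar u(t_e)$ and $p=p_{u_\alpha}-\bar u'(t_e)$. Let $R$ project onto the first $M$ levels of $(q^2+p^2)/2$. The derivation of (6) does not depend on the other terms of the potential, so
$$
\|(1-R)\Psi(t_e)\|\lesssim\mu\sqrt{N/M}\le\sqrt\mu .
$$
At a later time $t$, the deviation of the decoupled clock is $q+(t-t_e)p$. Expanding in ladder operators gives
$$
\|(q+(t-t_e)p)^MR\|\le\big(O(t\sqrt M)\big)^M .
$$
By (7) and Markov's inequality, the evolution of $R\Psi(t_e)$ has norm at most $2^{-M}$ on the support of $\hat a_\alpha$.

Duhamel's formula and unitarity now bound the cost of restricting $V_\alpha$ by $2\|(1-R)\Psi(t_e)\|+n^2e^{-\Omega(M)}\le B^{-1/250}$. The sum over all pulses is $o(1)$. ∎

From now on, all evolutions are windowed.

### 4.2 A Single Oscillator

Let $h=\frac12p^2+\frac18z^2-\frac14$, so that $h\gamma=0$, and let $g(z)=G(\delta^2z)$. Let $\psi_0(t)$ solve
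$$
i\partial_t\psi_0=(h+\varepsilon a_1(t)\cos Kz)\psi_0,\qquad\psi_0(0)=\gamma .
$$

**Lemma 2.** *After the kick, there is a normalized solution $\psi_1(t)$ of $i\partial_t\psi_1=h\psi_1$ such that:*

*(i) in the gate window, $\|g\psi_0-\psi_1\|+\|g\psi_1-\psi_0\|=O(B^{-10})$;*

*(ii) $|\langle\psi_0,\psi_1\rangle|=1-(1+o(1))\varepsilon^2$;*

*(iii) in the readout window, the means $m_e(t)=\langle\psi_e,\cos(Kz)\psi_e\rangle$ satisfy $m_0=-(1+o(1))\varepsilon$ and $m_1=(1+o(1))\varepsilon$.*

*Proof.* Expand $\psi_0$ in its Dyson series through order $30$. The remainder is $O(B^{-10})$. Write each cosine as the average of $e^{\pm iKz}$. A term with kicks at times $s_l$ and signs $\nu_l$ is a coherent state. Its position is Gaussian, with variance $1$ and mean
$$
\sum_l2K\nu_l\sin\frac{t-s_l}2=2K\Big(\sum_l\nu_l\Big)\sin\frac{t-s_0}2+O(K\tau),
$$
where $s_0$ is the center of the kick. The total absolute weight of the terms is at most $e^\varepsilon$.

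Let $\phi_0$ collect the terms with $\sum_l\nu_l=0$, and let $\phi_1$ collect the others. Both evolve under $h$ after the kick. In the gate window, $|2K\sin\frac{t-s_0}2|\ge0.9K\delta=0.9\delta^{-2}$. Gaussian tails therefore give $g\phi_0=\phi_0$ and $g\phi_1=-\phi_1$, up to errors $e^{-\Omega(\delta^{-4})}\le B^{-10}$.

Since $g$ is self-adjoint, it follows that $\langle\phi_0,\phi_1\rangle=O(B^{-10})$. Let $\psi_1$ be $\phi_0-\phi_1$, normalized. This proves (i), and shows that $\langle\psi_0,\psi_1\rangle=1-2\|\phi_1\|^2+O(B^{-10})$.

To first order,
$$
\phi_0=\gamma+O(\varepsilon^2),\qquad\phi_1=-i\varepsilon\int a_1(s)e^{-ih(t-s)}\cos(Kz)\gamma\,ds+O(\varepsilon^2).
$$
For even $l$, the vector $\cos(Kz)\gamma$ has weight $e^{-K^2}K^{2l}/l!$ on the eigenvalue $l/2$ of $h$. It has no weight on odd $l$. Hence
$$
\Gamma(s):=\langle\cos(Kz)\gamma,\,e^{-ihs}\cos(Kz)\gamma\rangle=e^{-K^2}\cosh(K^2e^{-is/2}).
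$$
This function has period $2\pi$, and $\Gamma(v/K^2)=\frac12e^{-iv/2}+o(1)$ for bounded $v$. Since $\tau K^2=o(1)$, we get $\|\phi_1\|^2=(\frac12+o(1))\varepsilon^2$. This proves (ii).

Finally,
$$
m_e(t)=e^{-K^2/2}+(-1)^e\,2\varepsilon\int a_1(s)\operatorname{Im}\Gamma(t-s)\,ds+O(\varepsilon^2).
$$
In the readout window, $t-s=2\pi+\pi/K^2+O(\tau)$, so $\operatorname{Im}\Gamma(t-s)=-\frac12+o(1)$. This proves (iii). ∎

Define the block states $\chi_e=\psi_e^{\otimes B}$ and their span $\mathcal C$. Lemma 2 gives
$$
|\langle\chi_0,\chi_1\rangle|\le e^{-B^{1/3}/2},\qquad\|P_b\chi_e-\chi_{1-e}\|=O(B^{-9})\ \text{ in the gate window}.\tag{8}
$$
So each block stores a qubit, and $P_b$ flips it.

### 4.3 Effectiveness of One Stage

For a vector or subspace $E$ in the Hilbert space of block $b$, let $\Pi_E$ be the orthogonal projection onto it. Define the *defect* of the full state $\Psi$ by
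$$
D_b(E)=\|(1-\Pi_E)\Psi\|.
$$
We control these defects one block at a time. In later stages the full state need not be close to a product. Outside the windows of the stage, $D_b(\chi_e)$ and $D_b(\mathcal C)$ are constant.

**Lemma 3 (Kick).** *After the kick window, every block satisfies $D_b(\chi_0)\lesssim\varepsilon(B^{-1/6}+L^{-1/2})$.*

*Proof.* Apply Lemma 8(ii) to a single coordinate, with reference coefficient $0$. Its defect from $\gamma$ is $\lesssim\varepsilon$ throughout the window. Since $\langle\gamma,\cos(Kz)\gamma\rangle=e^{-K^2/2}$, Lemma 8(iii) gives
$$
\Big\|\sum_i\cos(Kz_i)\Psi\Big\|\lesssim N\varepsilon+\sqrt N .
$$
The extra force on the clock therefore satisfies $\|(\partial_{u_1}V_1)\Psi\|\lesssim\varepsilon^2\sqrt N+\varepsilon$. By Lemma 8(i), this improves (6) to
$$
\|(\hat a_1(u_1)-a_1(t))\Psi\|\lesssim\varepsilon^2+N^{-1/2}.
$$
Now apply Lemma 8(ii) to block $b$, with reference coefficient $\varepsilon a_1(t)$. In the product state $\chi_0(t)$, the standard deviation of $\sum_{i\in b}\cos Kz_i$ is at most $\sqrt B$. Hence $D_b(\chi_0)\lesssim\varepsilon\sqrt B(\varepsilon^2+N^{-1/2})$, which is the claim. ∎

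**Lemma 4 (Gate).** *Suppose a normalized solution enters the gate window with a fresh gate clock and satisfies the bound of Lemma 3. For any $s_b\in[0,1]$, at the end of the window,*
$$
D_b(\mathcal C)\lesssim\varepsilon(B^{-1/6}+L^{-1/2}),\tag{9}
$$
$$
D_b\big(\cos\tfrac{\pi s_b}2\,\chi_0-i\sin\tfrac{\pi s_b}2\,\chi_1\big)\lesssim\mu+\sup_t\|(S_b-s_b)\Psi(t)\|,\tag{10}
$$
*where the supremum is over the window.*

*Proof.* By (8), $\|(1-\Pi_{\mathcal C})P_b\Pi_{\mathcal C}\|=O(B^{-9})$. Lemma 8(ii) with reference coefficient $0$ gives (9).

For (10), use the reference coefficient $\frac\pi2s_ba_2(t)$. By (8) and Duhamel's formula, the reference evolution takes $\chi_0$ to within $O(B^{-9})$ of the displayed vector. Apply Lemma 8(ii), using $\|P_b\|\le1$ and (6). ∎

The bound (9) does not depend on whether $y$ was read correctly. A wrong reading still leaves the block in $\mathcal C$, where the fringes have size $O(\varepsilon)$. This prevents the readout from magnifying such errors by $1/\varepsilon$.

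Let $p_y$ be the momentum of $y$. We say that stage $j$ *sends the state right* if, at the end of its readout window, there are numbers $0\le\bar y\le\bar p$ with
$$
I_j/L_1\le\bar p\le3I_j,\qquad\|(y-\bar y)\Psi\|+\|(p_y-\bar p)\Psi\|\le B_j^{-1/200}I_j .\tag{11}
$$
*Sending left* is defined by replacing $(y,p_y)$ with $(-y,-p_y)$.

**Lemma 5 (Readout).** *Suppose a normalized solution enters the readout window with a fresh readout clock, and that for some bits $e_b$,*
$$
\|y\Psi\|+\|p_y\Psi\|\lesssim\mu I,\qquad D_b(\mathcal C)\lesssim\varepsilon B^{-1/8},\qquad D_b(\chi_{e_b})\lesssim B^{-1/160}\quad\text{for all }b.
$$
*Let $d=L^{-1}\sum_b\sigma_be_b$. The stage sends the state right if $d\ge1/L_1$, and left if $d\le-1/L_1$.*

*Proof.* Let $t_0$ be the start of the window. For $t_0\le s\le t$ in the window, define
$$
W_b(t,s)=\frac1B\sum_{i\in b}e^{ih_i(t-s)}\cos(Kz_i)e^{-ih_i(t-s)},\qquad W(t,s)=\frac1L\sum_b\sigma_bW_b(t,s).
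$$
By independence, $\|(W_b(t,t_0)-m_e(t))\chi_e(t_0)\|\le B^{-1/2}$ for $e=0,1$. By (8) and Lemma 2(iii), the restriction of $W_b(t,t_0)-m_e(t)$ to $\mathcal C$ then has norm $O(\varepsilon)$.

Split $\Psi(t_0)$ into its component along $\chi_{e_b}$, its remaining component in $\mathcal C$, and the rest. This gives
$$
\|(W_b(t,t_0)-m_{e_b}(t))\Psi(t_0)\|\le B^{-1/2}+O(\varepsilon)D_b(\chi_{e_b})+2D_b(\mathcal C)\lesssim\varepsilon B^{-1/160}.
$$
Since $\sum_b\sigma_b=0$, the corresponding mean of $W$ is
$$
\bar W(t)=d\,(m_1(t)-m_0(t))=(2+o(1))\,d\varepsilon .
$$

Let $Y$ be the supremum of $\|y\Psi\|/\sqrt N$ over the window. We have $\partial_sW+i[H,W]=i[V_3,W]$. Operators on different coordinates commute, so $\|[V_3,W]\Psi\|\lesssim\mu Y$. Lemma 8(i), applied in the variable $s$, gives
$$
\|(W(t,t)-\bar W(t))\Psi(t)\|\lesssim\varepsilon B^{-1/160}+\mu Y.\tag{12}
$$

The force on $y$ is $y+\mathcal F$, where
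$$
\mathcal F=\mu\sqrt N\,\hat a_3(u_3)\cos(y/\sqrt N)\,W(t,t).
$$
Lemma 8(i) and (12) give $Y\lesssim\mu\varepsilon+\mu^2Y$, and hence $Y\lesssim\mu\varepsilon$. Put $\bar{\mathcal F}=\mu\sqrt N\,a_3(t)\bar W(t)$. Using (6), (12) and $|1-\cos v|\le|v|$, we obtain
$$
\|(\mathcal F-\bar{\mathcal F})\Psi\|\lesssim\mu\sqrt N\big(\varepsilon B^{-1/160}+\mu Y+\varepsilon(\mu+Y)\big)\lesssim B^{-1/160}I .
$$

Let $\bar y''=\bar y+\bar{\mathcal F}$, with zero initial data at $t_0$. By Lemma 8(i), the deviations of $y$ and $p_y$ from $\bar y$ and $\bar y'$ sum to $\lesssim B^{-1/160}I$. This is at most $B^{-1/200}I$, because $\frac1{160}-\frac1{1000}>\frac1{200}$.

The force $\bar{\mathcal F}$ has the sign of $d$, its integral is $(2+o(1))dI$, and $|d|\le1$. The window has length $o(1)$, so the remaining conditions in (11) hold with $\bar p=\bar y'$. ∎

**Proposition 3.** *Let $j\ge2$. Consider a normalized solution that stage $j-1$ sends right. Suppose the blocks of stage $j$ satisfy the bound of Lemma 3, and its gate and readout clocks are fresh. Then stage $j$ sends the state right. The same holds for left.*

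*Proof.* Continue the numbers in (11) for stage $j-1$ along $\bar y''=\bar y$. Until the next readout window, the only other force on $y$ comes from $V_2$, and it is $O(\sqrt L)$ by (5). Lemma 8(i) and (3) give, during this period,
$$
\|(y-\bar y)\Psi\|+\|(p_y-\bar y')\Psi\|\lesssim B_{j-1}^{-1/200}I_{j-1}+\sqrt L\lesssim B^{-1/160}I_{j-1}.
$$
The gate window opens at least $\delta$ after the previous readout window closes. Throughout the gate window, (3) therefore gives
$$
\bar y\ge\delta I_{j-1}/L_1\ge2\sqrt L/\delta .
$$
Let $e_b=(1+\sigma_b)/2$. Then $S_b=e_b$ whenever $|y-\bar y|\le\bar y/2$, so
$$
\|(S_b-e_b)\Psi\|\le2\|(y-\bar y)\Psi\|/\bar y\lesssim B^{-1/160}.
$$
Lemma 4 with $s_b=e_b$, together with (3), gives both defect bounds required by Lemma 5. Also $\|y\Psi\|+\|p_y\Psi\|\lesssim I_{j-1}\lesssim\mu I$ at the start of the readout window. Lemma 5 now applies with $d=1$. The other direction is symmetric. ∎

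### 4.4 Proof of Constant-Time Escape

*Proof of Theorem 2(c).* By Lemma 1, it suffices to treat the windowed evolution.

At the end of the first gate window, $y$ and the $J$ stages have not interacted with each other, so their joint state is a tensor product. In particular, $\|y\Psi\|+\|p_y\Psi\|=O(1)$ until the first readout.

Apply Lemma 4 to stage $1$ with $s_b=\frac12$. Each of its $2L_1$ blocks has defect $o(1)$ from $(\chi_0-i\chi_1)/\sqrt2$. Since $L_1$ is a constant,
$$
\Psi=2^{-L_1}\sum_{e\in\{0,1\}^{2L_1}}(-i)^{|e|}\Psi^e+o(1),\qquad\Psi^e=\Big(\bigotimes_b\chi_{e_b}\Big)\otimes\Xi .\tag{13}
$$
Here $\Xi$ is the product of a unit vector on the two used clocks of stage $1$ with the actual state of all remaining coordinates. The $\Psi^e$ are unit vectors, and their pairwise inner products are $o(1)$ by (8). In each of them, the later stages satisfy Lemma 3 and the unused clocks are fresh.

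Evolve each $\Psi^e$ separately, and let $d(e)=L_1^{-1}\sum_b\sigma_be_b$. If $d(e)>0$, then stage $1$ sends $\Psi^e$ right by Lemma 5, since all its defects are zero. By Proposition 3, every later stage does so too.

The last window closes at a time $t_e\le9$. Afterwards $y$ evolves in the potential $-y^2/2$. For $t\ge10$, (11) gives
$$
\bar y(t)\ge\frac{I_Je^{t-t_e}}{3L_1},\qquad\|(y-\bar y(t))\Psi^e(t)\|\le B_J^{-1/200}I_Je^{t-t_e}.
$$
Let $R=I_Je^{t-9}/(6L_1)$. By Chebyshev's inequality, $\Psi^e(t)$ has norm $o(1)$ on $\{y<R\}$. If $d(e)<0$, it likewise has norm $o(1)$ on $\{y>-R\}$.

Group the sum in (13) as $\Psi^++\Psi^-+\Psi^0$, according to the sign of $d(e)$. The fraction of strings with $d(e)=0$ is
$$
4^{-L_1}\binom{2L_1}{L_1}\le(\pi L_1)^{-1/2}.
$$
Hence $\|\Psi^0\|\le10^{-3}$ and $\|\Psi^\pm\|\ge0.707$. It follows that
$$
\|\mathbf 1_{\{\pm y\ge R\}}\Phi(t)\|\ge0.707-10^{-3}-o(1)\ge0.7 .
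$$
Finally, $R\ge B_J^{-1/2}e^t\sqrt n$ and $B_J\le2\eta^{-5/(2\kappa)}$. So $R\ge\eta^Ce^t\sqrt n$ when $C$ is large enough. ∎

## Appendix A: Auxiliary Lemmas

### A.1 Dimension-Free Derivative Bounds

**Lemma 6.** *Let $G\colon\mathbb R\to[-1,1]$ have bounded derivatives of all orders, and let $P(z)=\prod_{i=1}^BG(z_i)$. For each $r$, $\|\nabla^rP\|$ is bounded independently of $B$.*

*Proof.* Taylor's theorem for the nonnegative functions $1\pm G$ gives $G'^2\le2\|G''\|_\infty(1-|G|)$. Put $s=\sum_i(1-|G(z_i)|)$ and fix a unit vector $v$. Then
$$
\sum_i|G'(z_i)v_i|=O(\sqrt s),\qquad\sum_i|G^{(l)}(z_i)v_i^l|=O(1)\quad(l\ge2).
$$
In the Leibniz expansion of $\partial_v^rP$, at most $r$ factors are differentiated. The product of the others has modulus at most $e^{r-s}$. Group the terms by the partition of the $r$ derivatives among factors. This gives $|\partial_v^rP|=O((1+s)^{r/2}e^{-s})=O(1)$. ∎

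**Lemma 7.** *Let $V=\varphi(q)\sum_{b=1}^MW(z_b)$, where $q,z_1,\dots,z_M$ are disjoint sets of variables. Suppose $\|\nabla^l\varphi\|\le A(\lambda/\sqrt M)^l$ and $\|\nabla^lW\|\le\lambda^l$ for $0\le l\le k$. Then $\|\nabla V\|\le2A\lambda\sqrt M$, and $\|\nabla^rV\|\le A(2\lambda)^r$ for $2\le r\le k$.*

*Proof.* Along a unit vector $v$, the $l$th derivative of the sum is at most $\lambda^l\sum_b|v_b|^l$. This is $M$ for $l=0$, at most $\lambda\sqrt M$ for $l=1$, and at most $\lambda^l$ for $l\ge2$. Apply the Leibniz rule. ∎

### A.2 Error Propagation

Differential inequalities are meant in integrated form. Lemma 10 justifies the manipulations with unbounded operators.

**Lemma 8.** *Let $i\partial_t\Psi=H\Psi$ with $H=-\frac12\Delta+U$ and $\|\Psi\|=1$.*

*(i) For a differentiable family of operators, or columns of operators, $A(t)$,*
$$
\tfrac d{dt}\|A\Psi\|\le\|(A'+i[H,A])\Psi\| .
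$$
*In particular, for a coordinate $q$ with momentum $p$ and any trajectory $\bar q(t)$,*
$$
\tfrac d{dt}\|(q-\bar q)\Psi\|\le\|(p-\bar q')\Psi\|,\qquad\tfrac d{dt}\|(p-\bar q')\Psi\|\le\|(\partial_qU+\bar q'')\Psi\| .
$$

*(ii) Suppose $H=H_1+H_2+cW$, where the self-adjoint operators $H_1,W$ act on one set of coordinates and $H_2,c$ act on the others. Let $\Pi(t)$ be a projection on the first set, transported by the Hamiltonian $H_1+\bar c(t)W$ for a real reference coefficient $\bar c(t)$. Then*
$$
\tfrac d{dt}\|(1-\Pi)\Psi\|\le\|(c-\bar c)\Psi\|\,\|(1-\Pi)W\Pi\| .
$$

*(iii) Let $w_1,\dots,w_M$ be copies, on distinct coordinates, of an operator $w$ with $\|w\|\le2$ and $\langle\gamma,w\gamma\rangle=0$. Let $R_i=1-|\gamma\rangle\langle\gamma|$ act on coordinate $i$, and let $D=\max_i\|R_i\Psi\|$. Then $\|\sum_iw_i\Psi\|\le2\sqrt M+4MD$.*

*Proof.* (i) We have $(A\Psi)'=-iHA\Psi+(A'+i[H,A])\Psi$. Apply Duhamel's formula.

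(ii) Let $E=(c-\bar c)W$. Then
$$
\Big|\tfrac d{dt}\|(1-\Pi)\Psi\|^2\Big|=|\langle\Psi,[E,\Pi]\Psi\rangle|\le2\|(1-\Pi)\Psi\|\,\|(1-\Pi)E\Pi\Psi\| .
$$
The claim follows because $c-\bar c$ commutes with $W$ and $\Pi$.

(iii) Write $w_i=w_iR_i+A_i$, where $A_i=R_iw_i(1-R_i)$. The terms $w_iR_i$ contribute at most $2MD$. For $i\ne l$,
$$
|\langle A_i\Psi,A_l\Psi\rangle|=|\langle A_iR_l\Psi,A_lR_i\Psi\rangle|\le4D^2 .
$$
Hence $\|\sum_iA_i\Psi\|^2\le4M+4M^2D^2$. ∎

### A.3 Existing Lemmas

**Lemma 9** ([19, Theorem 5.6]). *If $X$ is a standard Gaussian vector and $F$ is $\lambda$-Lipschitz, then $\Pr[|F(X)-\mathbb EF(X)|\ge R]\le2e^{-R^2/(2\lambda^2)}$.*

**Lemma 10** (see [20]). *Let $U$ be smooth and real, with bounded derivatives of every order at least two. Then $-\frac12\Delta+U$ generates a unitary evolution that preserves the Schwartz space.*
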